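# The Monotone Complexity of kth Most Probable Explanations in Probabilistic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic network can be compiled into a circuit that takes the likelihoods of the observations as real inputs. On simple networks, dynamic programming gives a circuit for the probability of the $k$th most probable explanation whose size is nearly linear in $k$. We determine how far monotone circuits can improve on this. Consider any network with $n$ binary explanation nodes, each with a noisy observation, in which no explanation is impossible. Let $k\le 2^{\delta n}$ be large, where $\delta>0$ depends on a given $\varepsilon>0$. Every circuit of sums, products, positive powers, maxima and minima that computes the $k$th probability contains at least $k^{1-\varepsilon}$ products. With arbitrary monotone gates of fan-in two, comparing this probability with a sufficiently small threshold takes at least $k^{1/2-\varepsilon}$ gates. For independent explanation nodes, both exponents are optimal. With intermediate nodes, there are polytrees that require $2^{\Omega(n)}$ monotone gates already for $k=1$. No complexity-theoretic assumptions are used.

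## 1 Introduction

A user of a diagnostic system often wants to see alternatives to the best explanation of a case. In a probabilistic network this leads to the KTH MPE problem or, when some nodes must be summed out, to the KTH PARTIAL MAP problem. Kwisthout, Bodlaender and van der Gaag [1] proved these problems complete for $\mathsf{FP}^{\mathsf{PP}}$ and $\mathsf{FP}^{\mathsf{PP}^{\mathsf{PP}}}$, respectively. Haase and Kiefer [2] later showed that ranking subset sums, the additive counterpart of a network of independent nodes, is already $\mathsf{PP}$-hard under Turing reductions. These results use exponentially large ranks and do not say how the cost grows with $k$. The case of polynomially bounded $k$ is proposed for further study in [1].

The usual algorithms produce all $k$ best explanations, and so spend time at least linear in $k$ [3,4]. In the simplest of them, each message of the max-product algorithm is replaced by a sorted list of $k$ numbers. This computation can be laid out before any observation is made, as a circuit of products, maxima and minima. Compiling networks into circuits is a standard approach to inference [5]. If only the $k$th probability is wanted, then the circuit has a single output, and it is no longer evident that it must be this large.

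Unconditional lower bounds for dynamic programming are known for circuits over $(\max,+)$ or $(\min,+)$; see Jerrum and Snir [6], Jukna [7], and the recent work of Kluk and Nederlof [8]. Such circuits compute only convex or only concave functions, and cannot even return the second largest of three numbers. Allowing maxima and minima together can reduce the size exponentially [9]. Pudlák [10] and Haken and Cook [11] proved exponential lower bounds for circuits with arbitrary monotone real gates, for Boolean functions related to cliques. We are not aware of earlier bounds that determine the exponent of $k$ in either of these stronger models.

In this paper we determine both exponents. For computing the $k$th probability with sums, products, powers, maxima and minima, the exponent is $1$, so keeping $k$-best lists is essentially optimal. For polynomially bounded $k$, the lower bound is $\Omega(k)$. For comparing the $k$th probability with a threshold using arbitrary monotone gates, the exponent is $1/2$. The lower bounds hold for all large $k$ up to $2^{\delta n}$. They apply to *every* network with noisily observed binary explanation nodes in which all explanations are possible, whatever its graph and its tables. The matching upper bounds are for independent nodes and carry a factor $n$. Our results concern circuits, and do not restrict algorithms that subtract or branch on their data.

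Section 2 introduces the problems and the circuit classes. Section 3 establishes the two exponents, Section 4 treats intermediate nodes, and Section 5 lists some open questions.

## 2 Definitions

We write $[N]=\{1,\dots,N\}$, and $\log$ denotes the binary logarithm.

### 2.1 Probabilistic Networks

A probabilistic network consists of a directed acyclic graph and, for each node, a distribution conditional on its parents. The product of these distributions is the joint distribution $\Pr$.

Our networks have binary *explanation nodes* $X_1,\dots,X_n$. An *explanation* is an assignment $\mathbf x\in\{0,1\}^n$ to them. Each $X_i$ has an observed child $E_i$ with no other neighbours. The *likelihoods*
$$w_{i,b}=\Pr(e_i\mid X_i=b)\in(0,1]$$
of the observed values vary from case to case. The rest of the network is fixed. It may contain unobserved *intermediate nodes*, and further nodes with fixed evidence $\mathbf e_0$. With $P(\mathbf x)=\Pr(\mathbf x,\mathbf e_0)$, the probability of an explanation jointly with all evidence is
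$$\Pr(\mathbf x,\mathbf e)=P(\mathbf x)\prod_{i=1}^n w_{i,x_i}.$$
The network is *positive* if $P(\mathbf x)>0$ for all $\mathbf x$. It is *independent* if, moreover, $P$ is a product distribution.

### 2.2 The kth Most Probable Explanation Problems

Fix a network and a rank $k\le2^n$. Let $F_k(w)$ be the $k$th largest of the numbers $\Pr(\mathbf x,\mathbf e)$, counted with multiplicity. This is the probability of the solution to KTH MPE or, if there are intermediate nodes, to KTH PARTIAL MAP. It does not depend on how ties are broken. We study a functional variant and, for each fixed $q>0$, a decision variant.

KTH VALUE
**Instance:** Likelihoods $w\in(0,1]^{2n}$.
**Output:** $F_k(w)$.

KTH THRESHOLD
**Instance:** Likelihoods $w\in(0,1]^{2n}$.
**Output:** $1$ if $F_k(w)>q$, and $0$ otherwise.

### 2.3 Circuit Classes and Auxiliary Problems

The vertices of a circuit are inputs, constants, and gates with at most two arguments. Its size is the number of gates. A circuit may depend in any way on the network, on $k$ and on $q$. We use three classes.

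- An *elementary circuit* has positive constants and gates $+,\times,\max,\min$ and $u\mapsto u^\gamma$, for fixed $\gamma>0$.
- A *tropical circuit* has real constants and gates $+,\max,\min$ and $u\mapsto\gamma u$, for fixed $\gamma\ge0$. Its inputs may be shifted by constants at no cost.
- A *monotone circuit* may use any nondecreasing function $\mathbb R^2\to\mathbb R$ as a gate [10,11].

A bounded nondecreasing function on a subset of $\mathbb R^2$ extends to the whole plane by taking suprema. For bounded gates we therefore check monotonicity only on the arguments that can occur. A nondecreasing transformation of an input of a monotone circuit can be absorbed into the gates that read it.

Our reductions start from a selection problem on an array. Let $U=[d]\times[N]$ be a set of *cells*, arranged in $d$ rows. We identify a tuple $a\in[N]^d$ with the set of cells $(i,a_i)$. For $z\in\mathbb R^U$ and $A\subseteq U$, let $z(A)=\sum_{e\in A}z_e$. For $S\subseteq[N]^d$, let
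$$G_{S,j}(z)=\text{the $j$th largest of the numbers } z(a),\ a\in S.$$

We call $S$ *linear* if its tuples are singled out by integer linear equations in the indicator variables of the cells. In that case there are $\beta\in\mathbb Z^U$ and $\tau\in\mathbb Z$ such that, for all $A\subseteq U$,
$$\beta(A)=\tau\iff A\in S.\tag{1}$$
To see this, add equations stating that each row contains one cell of $A$. Then sum all equations, weighted by successive powers of a large integer.

## 3 Complexity of Kth MPE

We first show that the functions $G_{S,j}$ occur locally in the ranking of explanations. We then treat the functional variant and the decision variant. The lower bounds of this section remain valid in the presence of intermediate nodes.

### 3.1 Placing a Linear Set at a Given Rank

We view the explanation nodes as $n$ *items*, and an explanation as the set of items with value $1$. The cells of $U$ will be among the items. Each item receives a cost $\kappa_i>0$, and the cost of a set is the sum of the costs of its items.

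**Lemma 1.** *Let $S\subseteq[N]^d$ be linear, let $1\le j\le|S|$ and $k\ge(6N)^d$, and let $n\ge2dN+2\log k+1$. There are positive costs for which the sets of cost $d$ are exactly the members of $S$, and exactly $k-j$ sets cost less than $d$.*

*Proof.* With $\beta,\tau$ as in (1), give cell $e$ the cost $1+\xi(d\beta_e-\tau)$. Take $\xi>0$ rational and so small that these costs differ from $1$ by less than $1/(d+1)$. A set of cells then costs $d$ precisely when it has $d$ members and satisfies (1).

All other items are called *extra*. Their costs will be chosen so that, together with $1$, they are linearly independent over $\mathbb Q$. Consequently, sets of equal cost have the same extra items, and sets of cost $d$ have none.

For each cell we first add an extra item, its *shadow*, whose cost is smaller than that of the cell but larger than $d/(d+1)$. A set of cost at most $d$ now has at most $d$ items. The number of such sets is at most
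$$\sum_{i\le d}\binom{2dN}{i}\le(2\mathrm eN)^d\le k.$$
Let $M(\theta)$ be the number of sets of cost less than $\theta$, using the items introduced so far. Then $M(d)\le k-|S|\le k-j$.

We claim that for $\theta>0$, at most $M(\theta)$ sets cost exactly $\theta$, also after further extra items are added. If there is one such set, the empty set proves the claim. If there are several, their parts in $U$ are distinct and non-empty. The shadows of these parts are distinct sets of cost less than $\theta$, which again proves the claim. Thus, on $(0,d)$, the step function $M$ rises from $1$ to $M(d)$ and at most doubles at each step.

Suppose that the deficit $\Delta=k-j-M(d)$ is positive. Choose $\theta\in(0,d)$ so that $M(\theta)$ is as large as possible without exceeding $\Delta$, and add an extra item of cost $d-\theta$. There is an interval of choices, so linear independence can be maintained. The new item raises $M(d)$ by $M(\theta)$. By the claim, this either doubles $M(d)$ or removes more than half of the deficit. After at most $2\log k+1$ steps the deficit is zero. Any remaining items receive costs above $d$. □

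Extend $z\in\mathbb R^U$ by zeros to all items. A small perturbation moves no set outside $S$ past a member of $S$. Hence, for all $z$ in a neighbourhood of $0$,
$$\text{the $k$th largest of the numbers } z(A)-\kappa(A),\ A\subseteq[n],\text{ is } G_{S,j}(z)-d.$$
For $s>0$ we set
$$w_{i,0}=1,\qquad w_{i,1}=\exp\bigl(s(z_i-\kappa_i)\bigr).\tag{2}$$
In a positive network, with $p_0=\min_{\mathbf x}P(\mathbf x)$, it follows that
$$s\bigl(G_{S,j}(z)-d\bigr)+\ln p_0\ \le\ \ln F_k(w)\ \le\ s\bigl(G_{S,j}(z)-d\bigr).\tag{3}$$

### 3.2 The Functional Variant

Let $d\ge2$ and let $N$ be even. Call the first $N/2$ cells of each row *low* and the others *high*. Let $S$ consist of the $m=(N/2)^d$ entirely low tuples and the $m$ entirely high tuples. This set is linear, since it is defined by requiring all rows to contain equally many high cells.

As an example, take $d=2$, $N=4$, and the rows
$$(0,\ 1,\ 100+\theta,\ 101+\theta)\qquad\text{and}\qquad(0,\ 2,\ -100,\ -98).$$
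The low tuples have sums $0,1,2,3$, and the high tuples have sums $\theta,\dots,\theta+3$. As $\theta$ runs from $-4$ to $4$, each of the eight tuples takes its turn in fourth place. Yet the order within each row never changes, so sorting a row does not reveal which of its cells is needed. The following lemma extends this observation to every part of a circuit that does not yet involve all rows. It is related to the homogeneity arguments of [6].

**Lemma 2.** *A tropical circuit that computes $G_{S,m}$ near $0$, up to an additive constant, has at least $2m$ addition gates.*

*Proof.* Associate a finite set of affine forms in $z$ with each vertex. Inputs and constants have their own form. At a maximum or minimum take the union of the arguments' sets, at an addition take all sums, and at a scaling take the multiples. The value of a vertex always equals the value of one of its forms. Let $\mathcal F$ contain all these forms, together with the forms $z(a)$, $a\in S$, shifted by the additive constant. All coefficients of variables in $\mathcal F$ are non-negative.

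Let $\Lambda$ be the space of arrays that have one value $\alpha_i$ on the low cells of row $i$ and one value $\alpha'_i$ on its high cells, where $\sum_i\alpha_i=\sum_i\alpha'_i$. On such an array all tuples of $S$ tie. The space $\Lambda$ contains the indicator of each row. It also contains $\chi_1-\chi_i$, where $\chi_i$ is the indicator of the high cells of row $i$.

Choose $\lambda\in\Lambda$ near $0$ such that any two forms in $\mathcal F$ that agree at $\lambda$ agree on $\Lambda$. Choose $\zeta\in\mathbb R^U$ at which distinct linear parts of forms in $\mathcal F$ take distinct values. Each choice only has to avoid finitely many hyperplanes. Fix $\Theta>2d\|\zeta\|_\infty$ and consider the inputs
$$z^\theta=\lambda+\eta(\zeta+\theta\chi_1),\qquad|\theta|\le\Theta,$$
with $\eta>0$ sufficiently small.

Forms that differ at $\lambda$ differ at every $z^\theta$. Distinct forms that agree at $\lambda$ differ at $z^0$, and hence agree for at most one $\theta$. So all but finitely many $\theta$ are *regular*, meaning that the forms in $\mathcal F$ take pairwise distinct values at $z^\theta$. At a regular $\theta$, each vertex $g$ has a unique *active* form $f$, with $f(z^\theta)=g(z^\theta)$. Since $g$ is continuous and $\eta$ is small, we have $f(\lambda)=g(\lambda)$. All active forms of $g$ therefore agree on $\Lambda$.

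Suppose that some active form $f$ of $g$ *misses* row $i$, that is, has only zero coefficients there. We claim that $f$ is active for $g$ at every regular $\theta$. The indicator of row $i$ lies in $\Lambda$ and coefficients are non-negative, so every active form of $g$ misses row $i$. As $\chi_1-\chi_i\in\Lambda$, all these forms have the same slope in the direction $\chi_1$. The continuous, piecewise affine function $\theta\mapsto g(z^\theta)$ thus has constant slope. It equals $f(z^\theta)$ throughout, which proves the claim.

Now consider a high tuple, and let $h$ be its rank among the high tuples. This rank does not depend on $\theta$. As $\theta$ increases, the tuple passes the $m$ low tuples one at a time. Its rank in $S$ takes each value from $h+m$ down to $h$ on an interval, and one of these values is $m$. The same argument applies to low tuples. So for each $a\in S$ there is a regular $\theta$ at which the active form of the output has support $a$.

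At this $\theta$, walk down from the output as follows. At a maximum or minimum, move to an argument with the same active form. At a scaling, move to its argument. At an addition, move to an argument whose active form misses no row, if there is one. The support remains $a$ along the walk. Since $d\ge2$, the walk cannot reach an input or a constant. It ends at an addition whose two arguments each miss a row.

By the claim, the active form of this addition does not depend on $\theta$. Its support is $a$, so different tuples lead to different additions. □

**Theorem 1.** *For independent networks and $k\ge2$, KTH VALUE has elementary circuits of size $O(nk\log k)$.*

*Conversely, for every $\varepsilon>0$ there are $\delta>0$ and $k_0$ with the following property. For every positive network and every $k$ with $k_0\le k\le2^{\delta n}$, each elementary circuit for KTH VALUE has at least $k^{1-\varepsilon}$ product gates. This also holds for circuits that approximate $F_k$ within a factor independent of $w$.*

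*Proof.* For the upper bound, process the nodes in order and keep a sorted list of the $k$ largest partial products. At node $i$, multiply the list by $P(X_i=0)w_{i,0}$ and by $P(X_i=1)w_{i,1}$, merge the results, and truncate. Batcher's network [12] merges two sorted lists of length at most $k$ with $O(k\log k)$ maxima and minima.

For the lower bound, fix an even $N$ with $N/2\ge(6N)^{1-\varepsilon/2}$, and put $\delta=1/(2N+3)$. Let $d$ be the largest integer with $(6N)^d\le k$. Since $d\le\log k$, Lemma 1 applies to the set $S$ above, with $j=m$.

Substitute (2) into the circuit, and replace the value $g$ of each vertex by $\lim_{s\to\infty}(\ln g)/s$. By induction these limits exist. Constants become $0$, sums become maxima, products become additions, and powers become scalings. Maxima and minima are unchanged. By (3), the resulting tropical circuit computes $G_{S,m}-d$ near $0$; a fixed approximation factor disappears in the limit.

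By Lemma 2, the original circuit has at least $2(N/2)^d$ products. As $(6N)^d>k/(6N)$, this exceeds $k^{1-\varepsilon}$ for large $k$. □

The same construction covers polynomial ranks, and also gates such as logarithms and logistic functions.

**Proposition 1.** *(a) For each fixed positive integer $c$ and all large $k\le n^c$, the lower bound of Theorem 1 improves to $\Omega(k)$.*

*(b) Let $P$ be uniform and $k$ as in Theorem 1. A circuit that computes $F_k$ exactly, using maxima, minima and differentiable nondecreasing gates, has size at least $k^{1-\varepsilon}$.*

*Proof.* For (a), take $d=c+1$ and let $N$ be the largest even integer with $(6N)^d\le k$. Then $2dN+2\log k+1\le n$ for large $k$, and $2(N/2)^d=\Omega(k)$.

For (b), put $w_{i,0}=1$ and $w_{i,1}=\exp(sz_i-\kappa_i)$, and take right derivatives at $s=0$. A differentiable gate becomes a non-negative linear combination of its arguments. A maximum or minimum remains one, or reduces to a fixed argument. For small $s\ge0$ the output is $2^{-n}\exp(sG_{S,m}(z)-d)$. We thus obtain a tropical circuit for a positive multiple of $G_{S,m}$, with at most one addition per original gate, and Lemma 2 applies. □

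### 3.3 The Decision Variant

For the upper bound we need to count the large entries of a multiplication table without forming the table. We combine the use of diagonals in sorted matrices [13] with a device of Rosenbloom [14], in which a leading digit keeps an operation monotone.

**Lemma 3.** *Fix $\varepsilon>0$ and $q>0$. Given descending lists $u,u'\in[0,1]^M$, a monotone circuit of size $O(M^{1+\varepsilon})$ can count the pairs $(i,j)$ with $u_iu'_j>q$. The implied constant depends only on $\varepsilon$.*

*Proof.* Fix an integer $b\ge2$ with $\log_b(2b-1)\le1+\varepsilon$, and pad the lists with zeros so that $M$ is a power of $b$. For $M=1$, one gate suffices. For $M=bm$, divide the table into $b^2$ blocks of side $m$. These lie on $2b-1$ diagonals. Along a diagonal, every entry of a block is at least every entry of the next block.

Fix a diagonal. Let $c$ be the number of its blocks, other than the last, whose smallest entry exceeds $q$. This number is computed by $O(b)$ monotone gates. The first $c$ blocks count in full, and blocks after block $c+1$ contribute nothing. The diagonal therefore contributes $cm^2$ plus the count for block $c+1$.

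Let $Z\ge1$ bound the absolute values in the circuit for lists of length $m$, and write $\langle c,v\rangle=3Zc+v$. For integer $c$ and $|v|\le Z$, these numbers are ordered lexicographically. Hence the following maps are nondecreasing, for any fixed $j$ and any monotone gate $\varphi$:
$$(c,v)\mapsto\langle c,\ v\cdot[c=j]\rangle,\qquad(\langle c,v\rangle,\langle c,v'\rangle)\mapsto\langle c,\varphi(v,v')\rangle.$$

Gates of the first kind, followed by maxima over $j$, produce $\langle c,v\rangle$ for each of the $2m$ list entries $v$ of block $c+1$. This takes $O(bm)$ gates. With gates of the second kind we run one copy of the smaller circuit. It returns $\langle c,h\rangle$, where $h$ is the count for that block. The map $\langle c,h\rangle\mapsto cm^2+h$ is nondecreasing because $0\le h\le m^2$.

Finally, add the contributions of the diagonals. The size satisfies $\sigma(bm)\le(2b-1)\sigma(m)+O(b^2m)$, which gives the bound. □

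For the lower bound we use a large linear set whose tuples are far apart. It comes from a version of Gallager's sparse codes [15].

**Lemma 4.** *For each $0<\gamma<1/8$ there is an $N$ such that the following holds for all large odd $d=2r+1$. There are an integer matrix $H$ with $d$ columns, any $r$ of which are linearly independent, and a vector $t$, such that*
$$S=\{a\in[N]^d:Ha=t\}$$
*has at least $(6N)^{(1/2-4\gamma)d}$ members. The entries of $H$ are bounded in terms of $\gamma$.*

*Proof.* Choose a prime $p$ with $p^\gamma>4$, and an integer $c$ with $(1-\gamma)^c\le1/p$. Draw $\rho=\lceil(1/2+\gamma)d\rceil$ rows independently. Each row is a sum of $c$ independent terms, and each term is a random unit vector times a random element of $\{0,\dots,p-1\}$.

A vector in $\mathbb F_p^d$ of weight at least $\gamma d$ is orthogonal to such a row with probability at most $2/p$. The expected number of kernel vectors with weight between $\gamma d$ and $r$ is therefore at most
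$$2^dp^{d/2}(2/p)^\rho\le(4/p^\gamma)^d<1.$$
Fix rows for which there are none.

Since $2\gamma d\le r$, the kernel vectors of weight at most $r$ form a subspace. A random member of this subspace is non-zero at each coordinate of its joint support with probability at least $1/2$. The joint support thus has fewer than $2\gamma d$ coordinates. Append a unit row for each of them. Any $r$ columns are now independent modulo $p$, and hence over $\mathbb Q$.

The matrix has at most $(1/2+3\gamma)d+1$ rows, each of which takes at most $2cpN$ values on $[N]^d$. For some $t$ we therefore have
$$|S|\ge\frac1{2cpN}\left(\frac{N^{1/2-3\gamma}}{2cp}\right)^d.$$
This gives the bound when $N^\gamma\ge12cp$ and $2^d\ge2cpN$. □

The next proof uses sets of cells that keep the value of a gate from rising. These are analogous to the fences of Haken and Cook [11]. We find a single input, on which all tuples of $S$ tie, where the small minimal sets of each gate are nested.

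**Lemma 5.** *Let $d=2r+1\ge3$ and $N\ge2$. Let $H$ be an integer matrix with columns $h_1,\dots,h_d$, any $r$ of which are linearly independent, and let $S=\{a\in[N]^d:Ha=t\}$ be non-empty. There is an integer $B$ such that every monotone circuit that decides whether $G_{S,1}(z)>0$ for all integer $z\in[-B,B]^U$ has at least $|S|/r$ gates.*

*Proof.* We may assume that the circuit has fewer than $|S|$ gates and no unused inputs or constants. We may also assume that the rows of $H$ are independent.

*Inputs on which all tuples tie.* Let $\Lambda$ be the lattice of arrays
$$\lambda_{i,v}=c_i+v\,(y\cdot h_i),\qquad\text{where }\sum_ic_i=-y\cdot t$$
and $y,c$ are integer vectors. It has fewer than $2d$ free parameters, namely $y$ and $c_1,\dots,c_{d-1}$, and these are determined by the array. We have $\lambda(a)=0$ for all $a\in S$.

Call a set *small* if it has at most $r$ cells and is contained in a tuple of $S$. Let $T,T'$ be small sets, neither containing the other. We claim that some $\mu\in\Lambda$ satisfies
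$$\mu\ge1\text{ on }T\setminus T',\qquad\mu\le-1\text{ on }T'\setminus T,\qquad\mu=0\text{ on }T\cap T'.\tag{4}$$
Prescribe the values $1,-1,0$ on these three sets. A row in which $T$ and $T'$ have different cells $(i,v)$ and $(i,v')$ requires $(v-v')(y\cdot h_i)=2$. There are at most $r$ such rows, so a rational solution $y$ exists. Next choose $c_i$ to give the prescribed values in each row met by $T\cup T'$. There are at most $2r<d$ such rows, so a remaining $c_i$ can be used to satisfy the condition on the sum. Clearing denominators proves the claim.

Fix one $\mu$ for each pair $T,T'$, and let $C$ be a positive integer that bounds the absolute values of all their entries and parameters. Put
$$R=3\cdot2^d|S|^2,\qquad L=R+1,\qquad J=2LR^2,\qquad K=CJ+1.$$
The number $R$ bounds the number of triples $(g,a,T)$ with $g$ a vertex, $a\in S$ and $T\subseteq a$. Let $\Omega$ consist of the points of $\Lambda$ whose parameters lie in $[8dK^L]$. Let $B$ be $K^L$ plus the largest absolute entry of a point of $\Omega$.

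*Blocking sets.* For $\lambda\in\Omega$, $T\subseteq a\in S$ and a *level* $\ell\in\{0,\dots,L\}$, define an input by
$$\lambda[a,T,\ell]_e=\begin{cases}\lambda_e&\text{if }e\in T,\\ \lambda_e+K^\ell&\text{if }e\in a\setminus T,\\-B&\text{if }e\notin a.\end{cases}$$
We say that $T$ *blocks* $(g,a)$ at $\lambda$ and level $\ell$ if $g(\lambda[a,T,\ell])\le g(\lambda)$. The following facts are immediate.

1. Blocking is preserved when $T$ is enlarged within $a$, or when the level is lowered.
2. Each input or constant is blocked at level $L$ by a set of at most one cell.
3. If $T$ and $T'$ block the two arguments of a gate at some level, then $T\cup T'$ blocks the gate at that level.
4. No small set blocks the output, which is $0$ at $\lambda$ and $1$ at $\lambda[a,T,\ell]$.

Call $T$ *tight* for $(g,a)$ at level $\ell\ge1$ if it blocks at level $\ell$ and no proper subset blocks at level $\ell-1$.

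Suppose that $T$ is tight for $(g,a)$ at level $\ell$, both at $\lambda$ and at $\lambda+\nu$. Suppose further that $\nu\ge0$ on $T$, that $\nu_e\ge K^{\ell-1}$ for some $e\in T$, and that $\|\nu\|_\infty\le K^\ell-K^{\ell-1}$. Then
$$g(\lambda)<g\bigl(\lambda[a,T\setminus\{e\},\ell-1]\bigr)\le g\bigl((\lambda+\nu)[a,T,\ell]\bigr)\le g(\lambda+\nu).\tag{5}$$
The outer inequalities follow from tightness. The middle one holds because the two inputs are ordered cell by cell.

*Avoiding conflicts.* A *conflict* at $\lambda$ is a choice of $(g,\ell,a,T,a',T')$ in which $T$ and $T'$ are small, neither contains the other, and they are tight at level $\ell$ for $(g,a)$ and $(g,a')$, respectively. Fix such a choice. Let $E\subseteq\Omega$ be the set of points at which it is a conflict, and let $\mu$ be as in (4).

Suppose that both $\lambda$ and $\lambda+\nu$ lie in $E$, where $\nu=jK^{\ell-1}\mu$ and $1\le j\le J$. Then $\|\nu\|_\infty\le K^\ell-K^{\ell-1}$. Applying (5) to $T$ and $\nu$ gives $g(\lambda)<g(\lambda+\nu)$. Applying it to $T'$ and $-\nu$, starting from $\lambda+\nu$, gives the opposite inequality.

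It follows that the translates $E+jK^{\ell-1}\mu$, $0\le j\le J$, are pairwise disjoint. They lie in the box obtained by extending each parameter range of $\Omega$ by $K^L$ at both ends. This box has at most $(1+1/(4d))^{2d}|\Omega|<2|\Omega|$ points. Hence $|E|\le2|\Omega|/(J+1)$. There are at most $LR^2$ choices, so some $\lambda\in\Omega$ has no conflict. We fix this $\lambda$.

*Counting gates.* By fact 1, each triple $(g,a,T)$ changes its blocking status at most once as the level rises. Since $L>R$, there is a level $\ell\ge1$ at which every triple has the same status as at level $\ell-1$. At this level all inclusion-minimal blocking sets are tight.

For $a\in S$, let $g$ be the first vertex, in topological order, that has no small blocking set at level $\ell$. By facts 2 and 4, it exists and is a gate. Its arguments have small tight sets $T_1$ and $T_2$, where a gate with one argument is regarded as reading it twice. By fact 3, we have $|T_1\cup T_2|>r$. In particular, $1\le|T_1|\le r$. Give $a$ the label $(g,|T_1|)$.

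Suppose that $a'$, with sets $T'_1$ and $T'_2$, has the same label. Since there is no conflict, $T_1=T'_1$, and one of $T_2,T'_2$ contains the other. So $a$ and $a'$ share more than $r$ cells, and differ in at most $r$ coordinates. From $H(a-a')=0$ we conclude that $a=a'$. The labels are thus distinct, and each gate accounts for at most $r$ of them. □

**Theorem 2.** *Let $\varepsilon>0$. For independent networks and every $q>0$, KTH THRESHOLD has monotone circuits of size $O(nk^{1/2+\varepsilon})$.*

*Conversely, there are $\delta>0$ and $k_0$ with the following property. For every positive network, every $k$ with $k_0\le k\le2^{\delta n}$, and every sufficiently small $q>0$, each monotone circuit for KTH THRESHOLD has at least $k^{1/2-\varepsilon}$ gates.*

*Proof.* For the upper bound we split explanations into two parts, as in the method of Horowitz and Sahni [16], but let the splitting point vary. Put $M=\lceil\sqrt k\rceil$. Order assignments to the same nodes by their products, breaking ties lexicographically. This order is preserved under concatenation.

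Run the list computation of Theorem 1 with lists of length at most $M$. At node $i$, let $A_i$ contain the prefixes that are kept and $D_i$ those that are discarded. A second run, in reverse, gives the list $Q_i$ of the best assignments to $X_{i+1},\dots,X_n$, again truncated to length $M$. The sorted values of all these lists are computed with $O(nM\log(2M))$ gates.

Call the members of $A_n$ and of the sets $D_i\times Q_i$ *candidates*. These sets are pairwise disjoint. An explanation that is not a candidate has, for some $i$, its prefix in $D_i$ and its suffix outside $Q_i$. It is then preceded by all $M^2\ge k$ members of $A_i\times Q_i$. The $k$ best explanations are therefore candidates, and $F_k(w)>q$ holds exactly when at least $k$ candidates have probability above $q$. We count these by Lemma 3, add the counts, and compare the total with $k$.

For the lower bound, we may assume $\varepsilon<1/2$. Take $N$ from Lemma 4 with $\gamma=\varepsilon/5$, and put $\delta=1/(2N+3)$. Let $d$ be the largest odd integer with $(6N)^d\le k$. Take $S$ from Lemma 4 and $B$ from Lemma 5. The set $S$ is linear, so Lemma 1 applies with $j=1$.

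Choose $\eta>0$ so small that (3) holds at $\eta z$ for all $z\in[-B,B]^U$. Define $s$ by $q=\exp(-sd)$. If $q$ is small enough, then $s\eta>\ln(1/p_0)$. Substitute (2), with $\eta z$ in place of $z$. For integer $z$, inequality (3) gives
$$F_k(w)>q\iff G_{S,1}(z)>0.$$
Each likelihood is either constant or a nondecreasing function of one entry of $z$. By Lemma 5, the circuit has at least
$$\frac{|S|}{r}\ \ge\ \frac1{\log k}\left(\frac{k}{36N^2}\right)^{1/2-4\gamma}$$
gates, which exceeds $k^{1/2-\varepsilon}$ for large $k$. □

The proof uses finitely many inputs, but of very high precision. For circuits of polynomial depth, polynomially many bits of information per input suffice, at the price of a polynomial factor in the bound.

**Proposition 2.** *In the setting of the lower bound of Theorem 2, let $D\ge1$ and let $q$ be sufficiently small. Each likelihood can be confined to a set of at most $2^{D(\log k)^{O(1)}}$ values, such that every monotone circuit of depth at most $D$ that is correct on these values has at least $k^{1/2-\varepsilon}/D^2$ gates.*

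*Proof.* We may assume $D\le k$. In Lemma 5, take $L=r(D+1)+1$ instead. A point $\lambda$ without conflicts exists as before.

A small blocking set at a level above $r$ can be made tight by repeatedly passing to a proper subset that blocks one level lower. This loses at most $r$ levels. For each $a\in S$, tighten the blocking sets of the inputs and constants, starting from level $L$, and then process the gates in order. At a gate, take the union of the sets of its arguments, at the lower of their two levels, and tighten it if it is small. A vertex of depth $j$ receives a level of at least $L-r(j+1)\ge1$.

By fact 4, the union fails to be small at some gate $g$. Label $a$ by $g$, by $|T_1|$, and by the levels of the two arguments. The labels are distinct as before, so the size is at least $|S|/(rL^2)$. This gives the stated bound for large $k$.

By Cramer's rule we can take $\log C=d^{O(1)}$. Hence $\log B=O(L\log K)=D(\log k)^{O(1)}$, and each likelihood takes at most $2B+1$ values. □

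## 4 Complexity of Kth Partial MAP

On polytrees with bounded tables and no intermediate nodes, passing $k$-best lists gives circuits of size polynomial in $n$ and $k$. With intermediate nodes, finding even the best explanation in a polytree is NP-hard [17]. Lemma 5 gives an unconditional counterpart of this result, at every rank up to $2^{n/2}$.

Take $N$ from Lemma 4 with $\gamma=1/16$. Let $d$ be the largest odd integer for which $n'=dN\le n/2$, and let $S$ be the resulting set. Then $|S|=2^{\Omega(n)}$. Identify the cells of $U$ with $X_1,\dots,X_{n'}$, and take $\beta,\tau$ from (1). All explanation nodes are roots with uniform priors.

Define a chain of binary variables $Z_0,\dots,Z_{n'}$ by
$$\Pr(Z_0=1)=\tfrac12-2^{n'}\xi\tau,\qquad\Pr(Z_i=1\mid Z_{i-1},X_i)=\tfrac14+\tfrac12Z_{i-1}+2^{n'-i}\xi\beta_iX_i.$$
Here $\xi>0$ is rational and so small that all these numbers lie strictly between $0$ and $1$. At each step, the deviation of $\Pr(Z_i=1\mid\mathbf x)$ from $1/2$ is halved and then increased by $2^{n'-i}\xi\beta_ix_i$. If $A$ is the set of cells to which $\mathbf x$ assigns $1$, we therefore have
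$$\Pr(Z_{n'}=1\mid\mathbf x)=\tfrac12+\xi(\beta(A)-\tau).$$

Let $Z'_0,\dots,Z'_{n'}$ be a second copy of the chain, independent of the first given $\mathbf x$. The intermediate nodes of our network are the pairs $I_i=(Z_i,Z'_i)$. For $i\ge1$, node $I_i$ has parents $I_{i-1}$ and $X_i$. A last node is true exactly when $I_{n'}=(1,0)$, and its being true is the fixed evidence $\mathbf e_0$. The graph is a polytree, and
$$P(\mathbf x)=2^{-n}\left(\tfrac14-\xi^2(\beta(A)-\tau)^2\right).\tag{6}$$

**Theorem 3.** *For all large $n$ there is a positive polytree network with $n$ explanation nodes and $O(n)$ nodes in total, each with at most two parents and four values, with the following property. For every $k\le2^{n/2}$, monotone circuits for KTH THRESHOLD with $q=4^{-n-1}$ have size $2^{\Omega(n)}$. The same bound holds for KTH VALUE.*

*Proof.* Use the network above, and take $B$ from Lemma 5. Put $w_{e,1}=\frac12\exp(sz_e)$ for each cell $e$, and set all other likelihoods to $1/2$. By (6),
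$$\Pr(\mathbf x,\mathbf e)=q\left(1-4\xi^2(\beta(A)-\tau)^2\right)\exp\bigl(s\,z(A)\bigr).$$
Choose $s>0$ so small that, for all $z\in[-B,B]^U$, the likelihoods are at most $1$ and this probability is below $q$ whenever $A\notin S$. For $A\in S$, it exceeds $q$ exactly when $z(A)>0$.

Each set $A$ arises from $2^{n-n'}\ge k$ explanations of equal probability. Hence $F_k(w)>q$ if and only if $G_{S,1}(z)>0$. Lemma 5 gives at least $|S|/r=2^{\Omega(n)}$ gates. A circuit for KTH VALUE decides KTH THRESHOLD with one more gate. □

## 5 Conclusion

We have determined how the size of monotone circuits for the $k$th most probable explanation grows with $k$. For independent explanation nodes and large $k\le2^{\delta n}$, up to factors of $n$ and $k^\varepsilon$, computing its probability takes $k$ elementary gates. Comparing it with a small threshold takes $\sqrt k$ arbitrary monotone gates. No positive network with noisily observed binary explanation nodes admits a smaller exponent. With intermediate nodes, the size can be exponential on polytrees even when $k$ is constant.

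Three questions remain. The first is whether the two exponents persist for ranks up to $2^{n-1}$. The second concerns computing the probability exactly with arbitrary, possibly discontinuous, monotone gates, for which our results place the exponent between $1/2$ and $1$. The third is whether the lower bound of Theorem 2 holds for inputs of polynomial precision without a restriction on the depth.

## References

1. Kwisthout, J.H.P., Bodlaender, H.L., van der Gaag, L.C.: The complexity of finding kth most probable explanations in probabilistic networks. In: SOFSEM 2011. LNCS, vol. 6543, pp. 356–367. Springer (2011)
2. Haase, C., Kiefer, S.: The complexity of the Kth largest subset problem and related problems. Information Processing Letters 116, 111–115 (2016)
3. Eppstein, D.: k-best enumeration. arXiv:1412.5075 (2014)
4. Eppstein, D., Kurz, D.: K-best solutions of MSO problems on tree-decomposable graphs. arXiv:1703.02784 (2017)
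5. Darwiche, A.: A differential approach to inference in Bayesian networks. Journal of the ACM 50, 280–305 (2003)
6. Jerrum, M., Snir, M.: Some exact complexity results for straight-line computations over semirings. Journal of the ACM 29, 874–897 (1982)
7. Jukna, S.: Lower bounds for tropical circuits and dynamic programs. arXiv:1406.3065 (2014)
8. Kluk, K., Nederlof, J.: Lower bounds on pure dynamic programming for connectivity problems on graphs of bounded path-width. arXiv:2512.23121 (2025)
9. Jukna, S., Seiwert, H.: Sorting can exponentially speed up pure dynamic programming. arXiv:2012.12838 (2020)
10. Pudlák, P.: Lower bounds for resolution and cutting plane proofs and monotone computations. Journal of Symbolic Logic 62, 981–998 (1997)
11. Haken, A., Cook, S.A.: An exponential lower bound for the size of monotone real circuits. Journal of Computer and System Sciences 58, 326–335 (1999)
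12. Batcher, K.E.: Sorting networks and their applications. In: AFIPS Spring Joint Computer Conference, pp. 307–314 (1968)
13. Frederickson, G.N., Johnson, D.B.: Generalized selection and ranking: sorted matrices. SIAM Journal on Computing 13, 14–30 (1984)
14. Rosenbloom, A.: Monotone real circuits are more powerful than monotone Boolean circuits. Information Processing Letters 61, 161–164 (1997)
15. Gallager, R.G.: Low-density parity-check codes. IRE Transactions on Information Theory 8, 21–28 (1962)
16. Horowitz, E., Sahni, S.: Computing partitions with applications to the knapsack problem. Journal of the ACM 21, 277–292 (1974)
17. Park, J.D., Darwiche, A.: Complexity results and approximation strategies for MAP explanations. Journal of Artificial Intelligence Research 21, 101–133 (2004)
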